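# Semismoothness of vector-valued functions associated with infinite-dimensional second-order cones and normalized JH-algebras

Claude

*Autonomous unpublished manuscript*

**Keywords:** Hilbert space; Infinite-dimensional second-order cone; JH-algebra; Slanting function; Strong semismoothness

**Abstract.** Let $\mathcal H$ be a JH-algebra that has no nonzero nilpotents and whose primitive idempotents have norm one. Examples are the algebra of the infinite-dimensional second-order cone, the Euclidean Jordan algebras and the self-adjoint Hilbert–Schmidt operators. A function $f:\mathbb R\to\mathbb R$ acts on spectral values and gives a map $f^{\mathcal H}$; when $\mathcal H$ has no unit, we require $|f(t)|\le C|t|$ near $0$. We prove that $f^{\mathcal H}$ is s-semismooth at $x$ if and only if $f$ is s-semismooth at every spectral value of $x$ and, when $\mathcal H$ has no unit, $f$ is differentiable at $0$. For second-order cones, this removes the hypothesis of B-differentiability on a neighborhood from both directions of a theorem of Yang, Chang and Chen. We also characterize s-semismoothness of each order $\rho\in(0,1]$. The proofs rest on a bound, for Lipschitz $f$, of the linearization error of $f^{\mathcal H}$ by a scalar quantity, with absolute constants. A matching lower bound holds for second-order cones of dimension at least three, simple Euclidean Jordan algebras and Hilbert–Schmidt operators.

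## 1. Introduction

Let $\mathcal H$ be a real Hilbert space of dimension at least two, and fix a unit vector $e$. Write $x=x'+\lambda e$ and $y=y'+\mu e$ with $x',y'\perp e$. The second-order cone $\mathbb K=\{x\mid\lambda\ge\|x'\|\}$ is the set of squares for the Jordan product
$$x\circ y=\mu x'+\lambda y'+\langle x,y\rangle e .$$
The spectral values of $x$ are $\alpha_i(x)=\lambda+(-1)^i\|x'\|$, $i=1,2$.

This is an example of a *JH-algebra* [2,3], that is, a real Hilbert space with a Jordan product satisfying $\langle x\circ y,z\rangle=\langle y,x\circ z\rangle$. We call a JH-algebra *normalized* if $x^2=0$ only for $x=0$ and every primitive idempotent has norm one. The following algebras are normalized:

- the second-order cone algebra above, with the inner product $2\langle\cdot,\cdot\rangle$;
- every Euclidean Jordan algebra with its trace inner product [4];
- the self-adjoint Hilbert–Schmidt operators on a real or complex Hilbert space;
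- $\ell^2$-sums of these, which describe infinitely many cone constraints.

From now on, $\mathcal H$ is a normalized JH-algebra.

Each $x\in\mathcal H$ has a spectral decomposition $x=\sum_{\lambda\ne0}\lambda c_\lambda$ with nonzero, mutually orthogonal idempotents $c_\lambda$ (Lemma 2.1). The set $\sigma(x)$ of spectral values consists of these $\lambda$, together with $0$ unless the $c_\lambda$ add up to a unit of $\mathcal H$. If there is a unit $e$, we put $c_0=e-\sum_{\lambda\neq0}c_\lambda$. For $f:\mathbb R\to\mathbb R$, define
$$f^{\mathcal H}(x)=\sum_{\lambda\in\sigma(x)}f(\lambda)c_\lambda .\tag{1}$$
If $\mathcal H$ has no unit, we always assume $|f(t)|\le C|t|$ near $0$ and omit the term $\lambda=0$. The series then converges. For $f(t)=\max\{t,0\}$, the map (1) is the metric projection onto $\mathbb K=\{x\mid\sigma(x)\subset[0,\infty)\}$.

Maps of the form (1) turn complementarity problems over $\mathbb K$ into nonsmooth equations, and their semismoothness governs the local speed of Newton's method [11,13]. In finite dimensions, semismoothness and its orders $\rho\le1$ are known to pass from $f$ to $f^{\mathcal H}$. This was proved for second-order cones in [5], for symmetric matrices in [6], and for Euclidean Jordan algebras in [7]; general spectral operators of matrices are treated in [8]. These are local results, with constants that may depend on the space and on the distances between distinct eigenvalues.

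In infinite dimensions, differentiability in Schatten norms is well understood for smooth $f$ [9,10]. For nonsmooth $f$, even the pointwise maximum on Lebesgue spaces is usually treated with different norms on domain and range [12]. For the infinite-dimensional second-order cone, Yang, Chang and Chen [1, Proposition 5.3] transferred s-semismoothness from $f$ to $f^{\mathcal H}$ and back. In each direction they assumed B-differentiability on a whole neighborhood, and they regarded the equivalence without this assumption as unattainable. They did not treat orders of semismoothness.

In this paper, we prove that equivalence and determine what replaces it in every normalized JH-algebra. Proposition 5.2 shows that $f^{\mathcal H}$ is s-semismooth at $x$ exactly when $f$ is s-semismooth at each point of $\sigma(x)$ and, if $\mathcal H$ has no unit, differentiable at $0$. It also gives an exact criterion for each order $\rho\in(0,1]$. The necessity statements cover all possible slanting functions.

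The main tool is Proposition 4.1, which to our knowledge is new even for symmetric matrices. Here is one consequence. Let $f$ be Lipschitz, let $g$ be bounded with $g=f'$ almost everywhere, and let $G$ be the divided-difference operator defined in (7). If $0<\rho\le1$ and
$$|f(t)-f(\lambda)-g(t)(t-\lambda)|\le K|t-\lambda|^{1+\rho}\qquad\forall t\in\mathbb R,\ \lambda\in\sigma(x),$$
then
$$\|f^{\mathcal H}(x+h)-f^{\mathcal H}(x)-G(x+h)h\|\le78K\|h\|^{1+\rho}\qquad\forall h\in\mathcal H .$$
Passing from $f$ to $f^{\mathcal H}$ thus costs no factor depending on dimension, rank or spectral gaps. This is what allows us to handle spectral values that accumulate.

## 2. Preliminaries

Write $L(x)z=x\circ z$. Each $L(x)$ is symmetric and hence bounded. By uniform boundedness, $\|x\circ y\|\le M\|x\|\|y\|$ for some $M$, so nonzero idempotents have norm at least $1/M$. Idempotents $c,d$ are called orthogonal if $c\circ d=0$, and then $\langle c,d\rangle=0$. Every nonzero idempotent is therefore a finite orthogonal sum of primitive ones, and so has norm at least one.

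We use power associativity, the Shirshov–Cohn theorem and the Peirce decomposition, for which we refer to [14]. For an idempotent $c$, the spectrum of $L(c)$ lies in $\{0,\frac12,1\}$. The space $\mathcal H(c)=\{z\mid c\circ z=z\}$ is a closed subalgebra with unit $c$, and $Q(c)=2L(c)^2-L(c)$ is the orthogonal projection onto it. If $c,d$ are orthogonal idempotents, then $\mathcal H(c)\circ\mathcal H(d)=0$. For arbitrary idempotents $c,d$,
$$\langle c,d\rangle=\langle L(c)d,d\rangle\ge0.\tag{2}$$

The next two lemmas belong to the standard structure theory (compare [2,15]). We prove them in the form needed here.

**Lemma 2.1.** *Each $x\in\mathcal H$ has a unique expansion $x=\sum_\lambda\lambda c_\lambda$ with distinct nonzero numbers $\lambda$ and nonzero, mutually orthogonal idempotents $c_\lambda$. The $c_\lambda$ lie in the closed subalgebra generated by $x$. The numbers $\lambda$ can accumulate only at $0$, and there are finitely many if $\mathcal H$ has a unit.*

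**Proof.** The closed subalgebra $A$ generated by $x$ is associative. Let $E$ be the spectral measure of $T=L(x)|_A$. For a Borel set $B$ at positive distance from $0$, put $c_B=\varphi_B(T)x$, where $\varphi_B(t)=1_B(t)/t$. For $a\in A$, the operator $L(a)|_A$ commutes with $T$, so
$$a\circ c_B=\varphi_B(T)Ta=E(B)a .$$
Hence $c_B\circ c_{B'}=c_{B\cap B'}$, and $c_B\ne0$ whenever $E(B)\neq0$.

If $B=\{|t|>\varepsilon\}$ contains $N$ points of the spectrum of $T$, then $c_B$ splits into $N$ nonzero orthogonal idempotents, so $N\le\|c_B\|^2$. Thus $x=z+\sum_{\lambda\ne0}\lambda c_{\{\lambda\}}$ with $z=E(\{0\})x$. From $x\circ z=0$ we get $A\circ z=0$, so $z^2=0$ and $z=0$.

In any such expansion, $\lambda c_\lambda$ is the component of $x$ in the $\lambda$-eigenspace of $L(x)$. This gives uniqueness. If $e$ is a unit, then $\sum_\lambda\|c_\lambda\|^2\le\|e\|^2$, so the expansion is finite. □

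**Lemma 2.2.** (a) *Any finite set of idempotents lies in $\mathcal H(e)$ for some idempotent $e$.*

(b) *If $\mathcal H$ has no unit, every idempotent is orthogonal to some primitive idempotent.*

**Proof.** (a) Let $B$ be the Jordan algebra generated algebraically by two idempotents $c,d$. By the Shirshov–Cohn theorem, a Jordan algebra with two generators embeds in an associative algebra, with $a\circ b=(ab+ba)/2$.

The element $z=cdc=Q(c)d$ lies in $\mathcal H(c)$, so its spectral expansion is finite. Hence some power $z^n=(cd)^nc$ is a linear combination of lower positive powers. Every sufficiently long alternating word in $c,d$ is then a combination of shorter words, and $\dim B<\infty$.

By Lemma 2.1 and (2), $\langle a^2,b^2\rangle\ge0$ for all $a,b$. Therefore $B$ is formally real. A finite-dimensional formally real Jordan algebra has a unit [15, Proposition 1.1.13], so $c,d\in\mathcal H(e)$ for the unit $e$ of $B$.

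Since $e-c$ is an idempotent, $L(c)\le L(e)\le I$, and so $\mathcal H(c)\subset\mathcal H(e)$. Induction on the number of idempotents completes the proof.

(b) Let $c$ be an idempotent. As $\mathcal H(c)\ne\mathcal H$, Lemma 2.1 gives an idempotent $d\notin\mathcal H(c)$. Choose $e$ as in (a). Then $e-c$ is a nonzero idempotent orthogonal to $c$, and any primitive summand of it will do. □

The *truncations* $x_n=\sum_{|\lambda|>1/n}\lambda c_\lambda$ converge to $x$, have finite spectrum, and satisfy $\sigma(x_n)\subset\sigma(x)$ for large $n$.

We say that a primitive idempotent $c$ is *attached to* $(x,\lambda)$ if either $\lambda\ne0$ and $c\in\mathcal H(c_\lambda)$, or $\lambda=0$ and $c$ is orthogonal to all $c_{\lambda'}$ with $\lambda'\ne0$. Let $\sigma_p(x)$ be the set of $\lambda\in\sigma(x)$ for which such a $c$ exists. By Lemma 2.2(b), the only point that can be missing from $\sigma_p(x)$ is $0$, and only when $\sigma(x)$ is infinite. In particular, $\sigma_p(x)$ is dense in $\sigma(x)$. If $c$ is attached to $(x,\lambda)$, then it is attached to $(x+(t-\lambda)c,\,t)$, and
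$$f^{\mathcal H}(x+(t-\lambda)c)-f^{\mathcal H}(x)=(f(t)-f(\lambda))c\qquad\forall t\in\mathbb R.\tag{3}$$

For $y=\sum_{\mu\ne0}\mu d_\mu$, put $L_\mu=L(d_\mu)$ and $L_0=I-\sum_{\mu\ne0}L_\mu$. The partial sums increase and are bounded by $I$, so the series converges strongly. The *Peirce projections* of $y$ are
$$P_{\mu\mu}=2L_\mu^2-L_\mu,\qquad P_{\mu\nu}=P_{\nu\mu}=4L_\mu L_\nu\quad(\mu\ne\nu),\qquad\mu,\nu\in\sigma(y).$$
They are mutually orthogonal projections, and
$$\sum_{\mu\le\nu}P_{\mu\nu}=I,\qquad L_\mu=P_{\mu\mu}+\tfrac12\sum_{\nu\ne\mu}P_{\mu\nu}.\tag{4}$$
For finite $\sigma(y)$, this is the Peirce decomposition in the algebra with a unit adjoined. In general, the projection and orthogonality relations follow by strong limits from the truncations, and (4) follows from $\sum_\mu L_\mu=I$.

We finally recall the notions of differentiability used in [1,11]. Let $\Phi$ map an open subset of a Hilbert space into a Hilbert space. It is *B-differentiable* at $x$ if the one-sided directional derivative $\Phi'(x;h)$ exists for every $h$ and $\Phi(x+h)-\Phi(x)-\Phi'(x;h)=o(\|h\|)$. For a function of one real variable, this is the same as directional differentiability.

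**Definition 2.1.** A map $\Phi^\circ$ with values in the bounded linear operators is a *slanting function* for $\Phi$ at $x$ if it is bounded near $x$ and
$$\Phi(x+h)-\Phi(x)-\Phi^\circ(x+h)h=o(\|h\|).$$
It is a slanting function *in* an open set if this holds at every point of the set. The *slant derivative* $\partial_S\Phi(y)$ is the set of limits of $\Phi^\circ(y_k)$ with $y_k\to y$. It contains $\Phi^\circ(y)$.

**Definition 2.2.** The map $\Phi$ is *s-semismooth* at $x$ if it has a slanting function $\Phi^\circ$ in a neighborhood of $x$ such that

(a) $\lim_{t\downarrow0}\Phi^\circ(x+th)h$ exists for each $h$ and differs from $\Phi^\circ(x+h)h$ by $o(\|h\|)$;

(b) $\Phi^\circ(x+h)h-Vh=o(\|h\|)$ uniformly in $V\in\partial_S\Phi(x+h)$.

As in finite dimensions [13], we say that $\Phi$ is *$\rho$-order s-semismooth* at $x$ if, in addition, $\Phi(x+h)-\Phi(x)-Vh=O(\|h\|^{1+\rho})$ uniformly in $V\in\partial_S\Phi(x+h)$. For $\rho=1$ we say *strongly s-semismooth*.

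## 3. Lipschitz properties of $f^{\mathcal H}$

In this section, we compare the spectral decompositions of two elements. Part (a) of the next lemma and the resulting Lipschitz bound are Jordan forms of classical facts about the Hilbert–Schmidt norm [16].

**Lemma 3.1.** *Suppose $\mathcal H$ has a unit. Let $x=\sum_{\lambda\in\sigma(x)}\lambda c_\lambda$ and $y=\sum_{\mu\in\sigma(y)}\mu d_\mu$, put $w_{\lambda\mu}=\langle c_\lambda,d_\mu\rangle\ge0$, and let $P_{\mu\nu}$ be the Peirce projections of $y$. For every real function $\varphi$, the following hold.*

(a) $\|\varphi^{\mathcal H}(y)-\varphi^{\mathcal H}(x)\|^2=\sum_{\lambda,\mu}w_{\lambda\mu}(\varphi(\mu)-\varphi(\lambda))^2$.

(b) $\sum_\nu\|P_{\mu\nu}\varphi^{\mathcal H}(x)\|^2\le2\sum_\lambda w_{\lambda\mu}\varphi(\lambda)^2$ *for each $\mu$.*

(c) $\|P_{\mu\mu}c_\lambda\|\le w_{\lambda\mu}$, *and* $\|P_{\mu\nu}c_\lambda\|^2\le2w_{\lambda\mu}w_{\lambda\nu}$ *for $\mu\ne\nu$.*

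**Proof.** (a) Expand both sides, using $\sum_\lambda w_{\lambda\mu}=\|d_\mu\|^2$ and $\sum_\mu w_{\lambda\mu}=\|c_\lambda\|^2$.

(b) Put $z=\varphi^{\mathcal H}(x)$. By (4), the left side is at most $2\langle L_\mu z,z\rangle=2\langle d_\mu,z^2\rangle$, which equals the right side.

(c) Let $c,d$ be idempotents, and let $\sum_\alpha\alpha p_\alpha$ be the spectral expansion of $Q(c)d$. Each $p_\alpha$ lies in $\mathcal H(c)$, so $\alpha\|p_\alpha\|^2=\langle d,p_\alpha\rangle\ge0$. Since $\|p_\alpha\|\ge1$,
$$\|Q(c)d\|\le\sum_\alpha\alpha\|p_\alpha\|^2=\langle Q(c)d,c\rangle=\langle c,d\rangle.\tag{5}$$
As $P_{\mu\mu}=Q(d_\mu)$, this gives the first inequality. For $\mu\ne\nu$, we have $\langle L(c)d_\mu,d_\nu\rangle=\langle c,d_\mu\circ d_\nu\rangle=0$. Hence
$$\|P_{\mu\nu}c\|^2=4\langle c\circ d_\mu,c\circ d_\nu\rangle=2\langle Q(c)d_\mu,Q(c)d_\nu\rangle .$$
The second inequality now follows from (5). □

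**Proposition 3.1.** *For $x,y\in\mathcal H$, the following hold.*

(a) $\operatorname{dist}(\mu,\sigma(x))\le\|y-x\|$ *for all $\mu\in\sigma(y)$.*

(b) *If $f$ is Lipschitz with constant $\ell$, then $\|f^{\mathcal H}(y)-f^{\mathcal H}(x)\|\le\ell\|y-x\|$.*

**Proof.** Case (i). If $\mathcal H$ has a unit, Lemma 3.1(a) gives
$$\|y-x\|^2=\sum_{\lambda,\mu}w_{\lambda\mu}(\lambda-\mu)^2.\tag{6}$$
Since $\sum_\lambda w_{\lambda\mu}=\|d_\mu\|^2\ge1$, part (a) follows. Comparing (6) with Lemma 3.1(a) for $\varphi=f$ gives (b).

Case (ii). If $\mathcal H$ has no unit, Lemma 2.2(a) places the spectral idempotents of the truncations $x_n,y_n$ in a unital subalgebra $\mathcal H(e_n)$. The spectra computed there differ from $\sigma(x_n),\sigma(y_n)$ at most by the absence of $0$. The values of $f^{\mathcal H}$ are unchanged because $f(0)=0$. Apply Case (i) and let $n\to\infty$. For $\mu=0$, part (a) is trivial since $0\in\sigma(x)$. □

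## 4. Linearization properties of $f^{\mathcal H}$

In this section, $f$ is Lipschitz on $\mathbb R$, and $g:\mathbb R\to\mathbb R$ is bounded with $g=f'$ almost everywhere. Write
$$f[t,\lambda]=\frac{f(t)-f(\lambda)}{t-\lambda},\qquad r(t,\lambda)=f(t)-f(\lambda)-g(t)(t-\lambda).$$
Using the Peirce projections of $y$, define
$$G(y)=\sum_\mu g(\mu)P_{\mu\mu}+\sum_{\mu<\nu}f[\mu,\nu]P_{\mu\nu}.\tag{7}$$
For smooth $f$, this is the classical divided-difference formula for the derivative; see [7,16].

The operator $G(y)$ is self-adjoint, with norm at most $\sup|g|$. For the truncations $y_n$, the operators $G(y_n)$ and $G(y)$ agree on the range of any fixed $P_{\mu\nu}$ once $n$ is large. Hence $G(y_n)\to G(y)$ strongly.

Put $R(x,h)=f^{\mathcal H}(x+h)-f^{\mathcal H}(x)-G(x+h)h$. We compare
$$\Omega_x(\delta)=\sup_{0<\|h\|<\delta}\frac{\|R(x,h)\|}{\|h\|}$$
with the scalar quantity
$$\eta_x(\delta)=\sup\left\{|f[t,\lambda]-g(t)|\min\Big\{1,\frac{\delta}{|t-\lambda|}\Big\}\ \Big|\ \lambda\in\sigma(x),\ t\ne\lambda,\ \operatorname{dist}(t,\sigma(x))\le\delta\right\}.$$

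The key step splits the error on each Peirce space into two parts. One part ranges over a space of dimension at most three, and the other is bounded by a product of two distances.

**Lemma 4.1.** *Let $S\subset\mathbb R$ be finite and nonempty, let $\delta>0$, and put $\Delta(t)=\operatorname{dist}(t,S)$ and $m(u)=\max\{1,u/\delta\}$. Suppose that*
$$|r(t,\lambda)|\le\varepsilon|t-\lambda|\,m(|t-\lambda|)\qquad\text{whenever }\lambda\in S,\ \Delta(t)\le\delta.\tag{8}$$
*Let $\Delta(\nu)\le\Delta(\mu)\le\delta/6$. Let $W_\mu$ be the space of functions on $S$ that vanish for $|\lambda-\mu|>\delta$ and equal a linear combination of $1,\lambda,f(\lambda)$ for $|\lambda-\mu|\le\delta$. Then there are $\alpha\in W_\mu$ and $\beta:S\to\mathbb R$ with*
$$|\alpha(\lambda)|\le4\varepsilon|\lambda-\mu|,\qquad|\beta(\lambda)|\le\frac{16\varepsilon}{\delta}|\lambda-\mu||\lambda-\nu|,\tag{9}$$
*such that $\psi=\alpha+\beta$ has the form*
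$$\psi(\lambda)=\begin{cases}r(\mu,\lambda),&\mu=\nu,\\ f[\mu,\nu]\lambda-f(\lambda)+\text{constant},&\mu\ne\nu.\end{cases}\tag{10}$$

**Proof.** Write $D=|\mu-\nu|$, $a=|\lambda-\mu|$ and $b=|\lambda-\nu|$. When $D>0$, put $s=f[\mu,\nu]$ and $E(\lambda)=f(\mu)+s(\lambda-\mu)-f(\lambda)$. Then $E$ has the form (10), and
$$E(\lambda)=r(\mu,\lambda)+(g(\mu)-s)(\mu-\lambda)=r(\nu,\lambda)+(g(\nu)-s)(\nu-\lambda).\tag{11}$$

We first claim that if $D>0$ and $D\ge3\Delta(\mu)$, then
$$A:=\max\{|g(\mu)-s|,|g(\nu)-s|\}\le3\varepsilon\,m(4D/3).\tag{12}$$
Both $\Delta(\mu)$ and $\Delta(\nu)$ are at most $D/3$, so by symmetry we may suppose that $A=|g(\mu)-s|$. Take $\lambda\in S$ nearest to $\nu$. Then $b\le D/3$ and $2D/3\le a\le4D/3$. By (8) and (11),
$$Aa\le Ab+\varepsilon(a+b)\,m(4D/3).$$
Since $(a+b)/(a-b)\le3$, the claim follows.

Case (i). Suppose $D>\delta/2$, so that (12) applies. Take $\alpha=0$ and $\beta=E$. If $a\le b$, then $b\ge D/2>\delta/4$, and both $m(a)$ and $m(4D/3)$ are at most $4b/\delta$. The first expression in (11) gives
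$$|E(\lambda)|\le\varepsilon a\,m(a)+3\varepsilon a\,m(4D/3)\le16\varepsilon ab/\delta .$$
If $b\le a$, the second expression gives the same bound.

Case (ii). Suppose $D\le\delta/2$. We find $\psi$ of the form (10) such that
$$|\psi(\lambda)|\le4\varepsilon a\,m(a)\qquad\forall\lambda\in S.\tag{13}$$

Subcase (a). If $D=0$, this follows from (8).

Subcase (b). If $D>0$ and $D\ge3\Delta(\mu)$, take $\psi=E$. Here $m(4D/3)=1$, and (13) follows from (8), (11) and (12).

Subcase (c). If $0<D<3\Delta(\mu)$, take
$$\psi(\lambda)=\frac1{\nu-\mu}\int_\mu^\nu r(t,\lambda)\,dt .$$
The mean of $g$ over this interval is $s$, so $\psi$ has the form (10). On the interval, $\Delta(t)\le\delta/6+\delta/2<\delta$ and $m(|t-\lambda|)\le m(a+\delta/2)\le\frac32m(a)$. The mean of $|t-\lambda|$ is at most $a+D/2\le\frac52a$, because $D<3\Delta(\mu)\le3a$. Thus (8) gives (13).

In each subcase, let $\alpha$ equal $\psi$ where $a\le\delta$ and vanish elsewhere, and let $\beta=\psi-\alpha$. Then $\alpha\in W_\mu$ and $|\alpha|\le4\varepsilon a$. Where $a>\delta$, we have $b\ge a-\delta/2\ge a/2$, so $|\beta|\le4\varepsilon a^2/\delta\le8\varepsilon ab/\delta$. □

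**Proposition 4.1.** *Let $f$ be Lipschitz, and let $g$ be bounded with $g=f'$ almost everywhere. Then, for all $x\in\mathcal H$ and $\delta>0$,*
$$\Omega_x(\delta)\le13\,\eta_x(6\delta).$$

**Proof.** Replacing $\delta$ by $\delta/6$, we must show that $\|R(x,h)\|\le13\varepsilon\|h\|$ for $\|h\|<\delta/6$, where $\varepsilon=\eta_x(\delta)$. Put $y=x+h$ and $R=R(x,h)$.

Case (i). Suppose $\mathcal H$ has a unit $e$. We use the notation of Lemmas 3.1 and 4.1 with $S=\sigma(x)$. Condition (8) holds by the definition of $\varepsilon$, and $\Delta(\mu)\le\delta/6$ for $\mu\in\sigma(y)$ by Proposition 3.1(a).

List each unordered pair from $\sigma(y)$ once, including the diagonal pairs, as $(\mu,\nu)$ with $\Delta(\nu)\le\Delta(\mu)$. Let $\psi_{\mu\nu}=\alpha_{\mu\nu}+\beta_{\mu\nu}$ be given by Lemma 4.1. We claim that
$$P_{\mu\nu}R=P_{\mu\nu}\psi_{\mu\nu}^{\mathcal H}(x).\tag{14}$$
For $\mu\ne\nu$, the projection $P_{\mu\nu}$ annihilates $e$, $y$ and $f^{\mathcal H}(y)$. Both sides of (14) therefore equal $P_{\mu\nu}(f[\mu,\nu]x-f^{\mathcal H}(x))$. For $\mu=\nu$, we have $P_{\mu\mu}y=\mu P_{\mu\mu}e$ and $P_{\mu\mu}f^{\mathcal H}(y)=f(\mu)P_{\mu\mu}e$. Hence
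$$P_{\mu\mu}R=P_{\mu\mu}\big(f(\mu)e-f^{\mathcal H}(x)-g(\mu)(\mu e-x)\big),$$
which is again (14).

Consequently $R=R_1+R_2$, where
$$R_1=\sum_{(\mu,\nu)}P_{\mu\nu}\alpha_{\mu\nu}^{\mathcal H}(x),\qquad R_2=\sum_{(\mu,\nu)}P_{\mu\nu}\beta_{\mu\nu}^{\mathcal H}(x)$$
are orthogonal sums. Put $N_\mu^2=\sum_\lambda w_{\lambda\mu}(\lambda-\mu)^2$. By (6), $\sum_\mu N_\mu^2=\|h\|^2$.

To estimate $R_1$, fix $\mu$ and give $W_\mu$ the Hilbert seminorm $|\varphi|_\mu^2=\sum_\lambda w_{\lambda\mu}\varphi(\lambda)^2$. By Lemma 3.1(b), $|\varphi|_\mu=0$ implies $P_{\mu\nu}\varphi^{\mathcal H}(x)=0$ for every $\nu$. Choose an orthonormal basis $\varphi_1,\dots,\varphi_n$ of $W_\mu$ modulo such null functions. Here $n\le3$, and the basis does not depend on $\nu$.

By (9), $|\alpha_{\mu\nu}|_\mu\le4\varepsilon N_\mu$. Expanding in the basis and using the Cauchy–Schwarz inequality, we get
$$\|P_{\mu\nu}\alpha_{\mu\nu}^{\mathcal H}(x)\|^2\le16\varepsilon^2N_\mu^2\sum_{l=1}^n\|P_{\mu\nu}\varphi_l^{\mathcal H}(x)\|^2 .$$
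By Lemma 3.1(b), the sum of the right side over $\nu$ is at most $96\varepsilon^2N_\mu^2$. Summing over $\mu$ gives $\|R_1\|\le\sqrt{96}\,\varepsilon\|h\|$.

The estimate of $R_2$ is a Jordan analogue of the Hilbert–Schmidt bound for triple operator integrals; see [10, Section 2]. By (9), Lemma 3.1(c) and the Cauchy–Schwarz inequality, for $\mu\ne\nu$,
$$\|P_{\mu\nu}\beta_{\mu\nu}^{\mathcal H}(x)\|\le\frac{16\sqrt2\,\varepsilon}{\delta}\sum_\lambda\sqrt{w_{\lambda\mu}w_{\lambda\nu}}\,|\lambda-\mu||\lambda-\nu|\le\frac{16\sqrt2\,\varepsilon}{\delta}N_\mu N_\nu .$$
For $\mu=\nu$, the same bound holds without the factor $\sqrt2$. Squaring and adding, we obtain
$$\|R_2\|\le\frac{16\varepsilon}{\delta}\sum_\mu N_\mu^2\le\frac83\varepsilon\|h\|.$$
Since $\sqrt{96}+8/3<13$, this case is proved.

Case (ii). Suppose $\mathcal H$ has no unit. Place the spectral idempotents of $x_n,y_n$ in a subalgebra $\mathcal H(e_n)$, as in Proposition 3.1. The restriction of $G(y_n)$ to $\mathcal H(e_n)$ is the operator (7) of that subalgebra. The spectrum of $x_n$ there is contained in $\sigma(x)$, so (8) holds with the same $\varepsilon$. For large $n$, we have $\|y_n-x_n\|<\delta/6$, and Case (i) gives
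$$\|R(x_n,y_n-x_n)\|\le13\varepsilon\|y_n-x_n\|.$$
Now let $n\to\infty$, using the continuity of $f^{\mathcal H}$ and the bounded strong convergence $G(y_n)\to G(y)$. □

Call $\mathcal H$ *connected* if, for any two orthogonal primitive idempotents $c,c'$, there is $u$ with $c\circ u=c'\circ u=u/2$ and $u^2=c+c'$. Simple Euclidean Jordan algebras are connected [4, Chapter IV]. So is the second-order cone algebra of dimension at least three: for the idempotents $(e\pm w)/2$, take $u\perp e,w$ with $u^2=e$. The Hilbert–Schmidt operators are connected too: for $\xi\otimes\xi$ and $\zeta\otimes\zeta$, take $u=\xi\otimes\zeta+\zeta\otimes\xi$.

**Proposition 4.2.** *Let $f,g$ be as in Proposition 4.1, and let $x\in\mathcal H$ and $\delta>0$.*

(a) *The quantity $\omega_x(\delta)=\sup\{|f[t,\lambda]-g(t)|\mid\lambda\in\sigma(x),\ 0<|t-\lambda|<\delta\}$ satisfies $\omega_x(\delta)\le\Omega_x(\delta)$.*

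(b) *If $\mathcal H$ is connected, then*
$$\tfrac1{14}\,\eta_x(\delta/4)\le\Omega_x(\delta)\le13\,\eta_x(6\delta).$$

**Proof.** By continuity in $\lambda$, it suffices in both parts to consider $\lambda\in\sigma_p(x)$. Let $c$ be attached to $(x,\lambda)$.

(a) For $h=(t-\lambda)c$, the element $c$ lies in the range of the Peirce projection $P_{tt}$ of $x+h$. Thus $G(x+h)c=g(t)c$, and (3) gives
$$R(x,(t-\lambda)c)=r(t,\lambda)c.\tag{15}$$
Since $\|c\|=1$, part (a) follows.

(b) We show that $\eta_x(\delta)\le14\Omega_x(4\delta)$. Let $\operatorname{dist}(t,\sigma(x))\le\delta$. Part (a) covers $|t-\lambda|<4\delta$, so suppose $|t-\lambda|\ge4\delta$.

Choose $\lambda'\in\sigma_p(x)$ with $|t-\lambda'|\le2\delta$, and let $c'$ be attached to $(x,\lambda')$. Then $D=|\lambda-\lambda'|$ satisfies $2\delta\le D\le\frac32|t-\lambda|$, and $c,c'$ are orthogonal. Take $u$ as in the definition of connectedness. It is perpendicular to $c,c'$, and $\|u\|^2=2\langle c,u^2\rangle=2$. Put
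$$\theta=\delta/D,\qquad p=(1-\theta^2)c'+\theta^2c+\theta\sqrt{1-\theta^2}\,u,\qquad q=c+c'-p .$$
Direct calculation shows that $p,q$ are orthogonal idempotents in $\mathcal H(c+c')$, with $\|p\|=1$ and $\|p-c'\|=\sqrt2\,\theta$.

Let $y=x-\lambda c-\lambda'c'+tp+\lambda q$. Then
$$h=y-x=(t-\lambda')p+(\lambda'-\lambda)(p-c'),\qquad\|h\|\le(2+\sqrt2)\delta<4\delta .$$
We have $G(y)p=g(t)p$, $\langle y,p\rangle=t$ and $\langle f^{\mathcal H}(y),p\rangle=f(t)$. Since $\langle c,p\rangle=\theta^2$ and $\langle c',p\rangle=1-\theta^2$, it follows that
$$\langle R(x,h),p\rangle=(1-\theta^2)r(t,\lambda')+\theta^2r(t,\lambda).$$
By (a), $|r(t,\lambda')|\le2\delta\,\Omega_x(4\delta)$. Hence $\theta^2|r(t,\lambda)|\le6\delta\,\Omega_x(4\delta)$, and
$$\frac{\delta\,|r(t,\lambda)|}{|t-\lambda|^2}\le\frac{6D^2}{|t-\lambda|^2}\,\Omega_x(4\delta)\le14\,\Omega_x(4\delta).$$
The upper bound is Proposition 4.1. □

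**Corollary 4.1.** *Let $f,g$ be as in Proposition 4.1, and let $0<\rho\le1$.*

(a) *$G$ is a slanting function for $f^{\mathcal H}$ at $x$ if and only if $\omega_x(\delta)\to0$ as $\delta\downarrow0$.*

(b) *Let $K,K'\in[0,\infty]$ be the least constants such that*
$$|r(t,\lambda)|\le K|t-\lambda|^{1+\rho}\quad(t\in\mathbb R,\ \lambda\in\sigma(x)),\qquad\|R(x,h)\|\le K'\|h\|^{1+\rho}\quad(h\in\mathcal H).$$
*Then $K\le K'\le13\cdot6^\rho K$. Both are finite if and only if $\omega_x(\delta)=O(\delta^\rho)$ as $\delta\downarrow0$.*

**Proof.** (a) Necessity is Proposition 4.2(a). For sufficiency, combine Proposition 4.1 with the bound $\eta_x(\delta)\le\omega_x(\tau)+2(\delta/\tau)\sup|g|$, which holds for every $\tau>0$.

(b) Identity (15) and the density of $\sigma_p(x)$ give $K\le K'$. Since $u^\rho\min\{1,\delta/u\}\le\delta^\rho$ for $u>0$, we have $\eta_x(\delta)\le K\delta^\rho$. Apply Proposition 4.1 and let $\delta\downarrow\|h\|$. The last assertion holds because $|f[t,\lambda]-g(t)|$ is bounded. □

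**Remark 4.1.** Suppose $\dim\mathcal H<\infty$ and $g=f'$ wherever $f'$ exists. At each point $y$ where $f^{\mathcal H}$ is differentiable, its derivative is $G(y)$ [7]. Taking limits and convex combinations shows that the bound $13\cdot6^\rho K\|h\|^{1+\rho}$ remains valid when $G(x+h)$ is replaced by any element of the Clarke generalized Jacobian at $x+h$.

**Example 4.1.** Let $f(t)=\max\{t,0\}$ and $g=1_{[0,\infty)}$. Suppose $x\ne0$ and $0\in\sigma(x)$, and put $\gamma=\inf\{|\lambda|\mid0\ne\lambda\in\sigma(x)\}$.

Here $r(t,\lambda)=g(t)\lambda-f(\lambda)$. It has modulus $|\lambda|$ if $t<0<\lambda$ or $\lambda<0\le t$, and it vanishes otherwise. If $\gamma=0$, then $\omega_x\equiv1$, so $G$ is not a slanting function at $x$. If $\gamma>0$, then $\eta_x(\delta)=\min\{1,\delta/\gamma\}$, and the projection onto $\mathbb K$ satisfies
$$\|R(x,h)\|\le78\|h\|^2/\gamma .$$
In a connected algebra, Proposition 4.2(b) shows that this is sharp up to an absolute factor. Since $\omega_x(\delta)=0$ for $\delta<\gamma$, it also shows that Corollary 4.1(b) does not extend to $\rho>1$.

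## 5. S-semismooth properties of $f^{\mathcal H}$

We now remove the standing assumptions of Section 4 and allow arbitrary slanting functions. We begin with two general lemmas. Parts (a) and (b) of the first are essentially contained in [11]; see also [1, Proposition 5.1]. The second is a one-variable relative of the results on semismooth derivatives in [17].

**Lemma 5.1.** *Let $\Phi^\circ$ be a slanting function for $\Phi$ in an open ball centered at $x$, and put $R(h)=\Phi(x+h)-\Phi(x)-\Phi^\circ(x+h)h$.*

(a) *$\Phi$ is locally Lipschitz in this ball.*

(b) *The conditions of Definition 2.2 hold if and only if $\Phi$ is B-differentiable at $x$.*

(c) *If $R(h)=O(\|h\|^{1+\rho})$ for some $\rho>0$, then $\Phi$ is $\rho$-order s-semismooth at $x$.*

**Proof.** We use the following mean value inequality. If $v$ and $k$ are continuous on $[a,b]$ and
$$\limsup_{s\downarrow t}\frac{\|v(s)-v(t)\|}{s-t}\le k(t)\qquad\forall t\in[a,b),$$
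then $\|v(b)-v(a)\|\le\int_a^bk$.

(a) Definition 2.1 implies that $\Phi$ is continuous. Apply the mean value inequality along segments in a ball on which $\Phi^\circ$ is bounded.

(b) Suppose $\|R(h)\|\le k(\|h\|)$ on an open ball, with $k$ continuous. Passing to limits gives
$$\|\Phi(x+h)-\Phi(x)-Vh\|\le k(\|h\|)\qquad\forall V\in\partial_S\Phi(x+h)\tag{16}$$
on that ball. Taking $k(u)=\varepsilon u$ with arbitrary $\varepsilon>0$ shows that Definition 2.2(b) always holds. Next,
$$\Phi^\circ(x+th)h=\frac{\Phi(x+th)-\Phi(x)}t-\frac{R(th)}t .$$
So the limit in Definition 2.2(a) exists exactly when $\Phi'(x;h)$ does, and the two are equal. As $R(h)=o(\|h\|)$, the remaining requirement is B-differentiability.

(c) Let $\|R(h)\|\le K\|h\|^{1+\rho}$ near $0$. Fix a small $h$, and put $v(t)=(\Phi(x+th)-\Phi(x))/t$ for $0<t\le1$. The slanting property at $x+th$ gives
$$v(s)-v(t)=-\frac{s-t}{st}R(sh)+o(|s-t|)\qquad(s\to t).$$
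The mean value inequality therefore applies on compact subintervals of $(0,1]$, with the integrable function $k(t)=Kt^{\rho-1}\|h\|^{1+\rho}$. Hence $v(0+)=\Phi'(x;h)$ exists, and $\|v(1)-v(0+)\|\le K\|h\|^{1+\rho}/\rho$. Thus $\Phi$ is B-differentiable at $x$. Part (b) and (16) finish the proof. □

We write $D^+f(t)=\limsup_{s\downarrow t}f[s,t]$ for the upper right Dini derivative.

**Lemma 5.2.** *Let $\tilde g$ be a slanting function for $f$ in $J=(\lambda-\tau,\lambda+\tau)$.*

(a) *If $k$ is continuous and $|f[t,\lambda]-\tilde g(t)|\le k(|t-\lambda|)$ on $J\setminus\{\lambda\}$, then the same inequality holds with $D^+f$ in place of $\tilde g$.*

(b) *$D^+f$ is a slanting function for $f$ in $J$.*

(c) *If $f$ is directionally differentiable at $\lambda$, then $D^+f$ has one-sided limits at $\lambda$. If $f$ is differentiable at $\lambda$, then $D^+f$ is continuous at $\lambda$.*

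**Proof.** For $t\in J$, we have $f[s,t]-\tilde g(s)\to0$ as $s\to t$. Therefore $D^+f(t)=\limsup_{s\downarrow t}\tilde g(s)$. This proves (a) and shows that $D^+f$ is locally bounded. Applying (a) with arbitrarily small constants $k$, on small intervals about each point of $J$, proves (b). Part (c) follows because $D^+f(t)-f[t,\lambda]\to0$ as $t\to\lambda$. □

We shall use the following localization. Suppose $f$ has a slanting function in a neighborhood of each point of $\sigma(x)$. By Lemma 5.2, $D^+f$ is a slanting function in an open set $U\supset\sigma(x)$. Choose $\chi\in C_c^\infty(U)$ equal to $1$ near the compact set $\sigma(x)$.

Then $\chi f$ is Lipschitz on $\mathbb R$, and the product rule shows that $D^+(\chi f)=\chi D^+f+\chi'f$ is a bounded slanting function for it in $\mathbb R$. By Proposition 3.1(a), $(\chi f)^{\mathcal H}=f^{\mathcal H}$ near $x$. For questions local to $x$, we may thus assume that
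$$f\text{ is Lipschitz, and }g=D^+f\text{ is a bounded slanting function for }f\text{ in }\mathbb R.\tag{17}$$
Section 4 applies to this pair $f,g$.

**Proposition 5.1.** *The map $f^{\mathcal H}$ has a slanting function in some neighborhood of $x$ if and only if $f$ has a slanting function in a neighborhood of each $\lambda\in\sigma(x)$ and*
$$\mathcal H\text{ has a unit, or }f\text{ is differentiable at }0.\tag{18}$$

**Proof.** ($\Leftarrow$) Assume (17). We show that $G$ is a slanting function at every $z\in\mathcal H$. By Corollary 4.1(a), we need $\omega_z(\delta)\to0$. This is clear if $\sigma(z)$ is finite.

Otherwise $\mathcal H$ has no unit, so $g$ is continuous at $0$ by Lemma 5.2(c). Given $\varepsilon>0$, choose $\tau>0$ such that $|g-g(0)|\le\varepsilon$ on $[-2\tau,2\tau]$. Since $f[t,\lambda]$ is a mean of $g$, we have $|f[t,\lambda]-g(t)|\le2\varepsilon$ for $|\lambda|\le\tau$ and $0<|t-\lambda|\le\tau$. Only finitely many $\lambda\in\sigma(z)$ remain. Hence $\omega_z(\delta)\le2\varepsilon$ for small $\delta$.

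($\Rightarrow$) Let $\Phi^\circ$ be a slanting function for $f^{\mathcal H}$ in an open ball $\mathcal N$ about $x$. If $z\in\mathcal N$ and $c$ is attached to $(z,\lambda)$, then (3) shows that
$$\tilde g(t)=\langle\Phi^\circ(z+(t-\lambda)c)c,c\rangle\tag{19}$$
is a slanting function for $f$ in the interval where $z+(t-\lambda)c\in\mathcal N$. Take $z=x$ for $\lambda\in\sigma_p(x)$. If $0\in\sigma(x)\setminus\sigma_p(x)$, take a truncation $z=x_n\in\mathcal N$ and $\lambda=0$.

It remains to prove (18). We use a Baire category argument of the kind familiar from generic differentiability theorems. Suppose $\mathcal H$ has no unit, and fix $\varepsilon>0$. Let $A_n$ be the set of $z\in\mathcal N$ such that
$$\|f^{\mathcal H}(y)-f^{\mathcal H}(z)-\Phi^\circ(y)(y-z)\|\le\varepsilon\|y-z\|\qquad\forall y\in\mathcal N\text{ with }\|y-z\|<1/n .$$
These sets cover $\mathcal N$. They are relatively closed, because $f^{\mathcal H}$ is continuous and $\Phi^\circ$ is evaluated only at $y$. So some $A_n$ has nonempty interior.

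Choose $y$ in that interior with finite spectrum. By Lemma 2.2(b), there is $c$ attached to $(y,0)$. For small $t\ne0$, the point $z=y+tc$ lies in $A_n$, and (3) gives
$$\left|\frac{f(t)}t-\langle\Phi^\circ(y)c,c\rangle\right|\le\varepsilon .$$
The upper and lower limits of $f(t)/t$ as $t\to0$ thus differ by at most $2\varepsilon$. Since $\varepsilon$ is arbitrary, $f$ is differentiable at $0$. □

We can now prove the main result.

**Proposition 5.2.** *Let $\mathcal H$ be a normalized JH-algebra, let $f^{\mathcal H}$ be defined as in (1), and let $x\in\mathcal H$.*

(a) *$f^{\mathcal H}$ is s-semismooth at $x$ if and only if $f$ is s-semismooth at every $\lambda\in\sigma(x)$ and (18) holds.*

(b) *Let $0<\rho\le1$. Then $f^{\mathcal H}$ is $\rho$-order s-semismooth at $x$ if and only if the conditions in (a) hold and there are $K\ge0$ and $\tau>0$ such that*
$$|f(t)-f(\lambda)-D^+f(t)(t-\lambda)|\le K|t-\lambda|^{1+\rho}\qquad\forall\lambda\in\sigma(x),\ |t-\lambda|<\tau.\tag{20}$$

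**Proof.** ($\Rightarrow$) For (a), Proposition 5.1 gives (18) and a slanting function for $f$ near each spectral value. By Lemma 5.1(b), $f^{\mathcal H}$ is directionally differentiable at $x$. By (3), $f$ is then directionally differentiable at each $\lambda\in\sigma_p(x)$. The only other possible spectral value is $0$, in an algebra without unit, and there $f$ is differentiable. Lemma 5.1(b) shows that $f$ is s-semismooth at every point of $\sigma(x)$.

For (b), choose $K$ and $\tau$ such that $\Phi^\circ$ is a slanting function in the ball of radius $\tau$ about $x$ and
$$\|f^{\mathcal H}(x+h)-f^{\mathcal H}(x)-\Phi^\circ(x+h)h\|\le K\|h\|^{1+\rho}\qquad(\|h\|<\tau).$$
For $\lambda\in\sigma_p(x)$, the function (19) with $z=x$ satisfies $|f[t,\lambda]-\tilde g(t)|\le K|t-\lambda|^\rho$ when $0<|t-\lambda|<\tau$. Lemma 5.2(a) gives (20) for these $\lambda$. If $0\in\sigma(x)\setminus\sigma_p(x)$, fix $t$ with $|t|<\tau$ and let $\lambda\to0$ in $\sigma_p(x)$.

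($\Leftarrow$) We treat (b) first. Assume (17), decreasing $\tau$ if necessary. By the proof of Proposition 5.1, $G$ is a slanting function in $\mathcal H$. Condition (20) says that $\omega_x(\delta)=O(\delta^\rho)$, so Corollary 4.1(b) gives $R(x,h)=O(\|h\|^{1+\rho})$. Now apply Lemma 5.1(c).

For (a), assume (17) again. By Proposition 5.1 and Lemma 5.1(b), it suffices to show that $f^{\mathcal H}$ is B-differentiable at $x$. We do this by approximating $f$ with piecewise affine functions.

Fix $\varepsilon>0$. By Lemma 5.2(c), $g$ has one-sided limits at every spectral value, and it is continuous at $0$ if $\mathcal H$ has no unit. Choose finitely many disjoint compact intervals $J_i$, centered at points $\lambda_i\in\sigma(x)$, such that:

- their interiors cover $\sigma(x)$;
- $|g-g(\lambda_i-)|\le\varepsilon$ on the open left half of $J_i$, and $|g-g(\lambda_i+)|\le\varepsilon$ on the open right half.

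If $\mathcal H$ has no unit, we choose first an interval centered at $0$ with endpoints outside $\sigma(x)$. This leaves only finitely many spectral values to cover.

Let $J=\bigcup_iJ_i$, and let $k$ be the step function equal to $g(\lambda_i\pm)$ on the corresponding halves and zero elsewhere. Put
$$f_1(t)=\int_0^t(g(s)-k(s))1_J(s)\,ds .$$
Then $f_1(0)=0$, $f_1$ is $\varepsilon$-Lipschitz, and $f-f_1$ is affine on each half of each $J_i$. Let $f_0$ be a continuous piecewise affine function on $\mathbb R$, with finitely many kinks, that agrees with $f-f_1$ on $J$. If $\mathcal H$ has no unit, then $f_0$ is linear near $0$.

No kink of $f_0$ is an accumulation point of $\sigma(x)$. Hence there is $\tau>0$ such that no kink $t$ satisfies $0<|t-\lambda|<\tau$ with $\lambda\in\sigma(x)$. Thus $f_0$ satisfies (20) with $K=0$. It is s-semismooth everywhere and satisfies (18). By part (b) and Lemma 5.1(b), $f_0^{\mathcal H}$ is B-differentiable at $x$.

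By Proposition 3.1, $f^{\mathcal H}-f_0^{\mathcal H}$ agrees near $x$ with the $\varepsilon$-Lipschitz map $f_1^{\mathcal H}$. For each $h$ and all small $t>0$, the difference quotients of $f^{\mathcal H}$ and $f_0^{\mathcal H}$ at $x$ in the direction $h$ therefore differ by at most $\varepsilon\|h\|$. Since $\varepsilon$ is arbitrary, those of $f^{\mathcal H}$ are Cauchy as $t\downarrow0$. So $(f^{\mathcal H})'(x;h)$ exists, and it lies within $\varepsilon\|h\|$ of $(f_0^{\mathcal H})'(x;h)$. Consequently,
$$\limsup_{h\to0}\frac{\|f^{\mathcal H}(x+h)-f^{\mathcal H}(x)-(f^{\mathcal H})'(x;h)\|}{\|h\|}\le2\varepsilon .$$
Letting $\varepsilon\downarrow0$ completes the proof. □

**Corollary 5.1.** (a) *Suppose $\mathcal H$ has a unit, and let $0<\rho\le1$. Then $f^{\mathcal H}$ is s-semismooth (respectively, $\rho$-order s-semismooth) at $x$ if and only if $f$ has the same property at each spectral value of $x$. In particular, this holds for the infinite-dimensional second-order cone, with spectral values $\alpha_1(x),\alpha_2(x)$.*

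(b) *If $\mathcal H$ has a unit, the metric projection onto $\mathbb K$ is strongly s-semismooth everywhere. If $\mathcal H$ has no unit, it has no slanting function in any nonempty open set.*

**Proof.** (a) Here $\sigma(x)$ is finite and (18) holds. For $f$ that is s-semismooth on $\sigma(x)$, Lemmas 5.1(c) and 5.2 show that (20) is equivalent to $\rho$-order s-semismoothness at each spectral value. Apply Proposition 5.2.

(b) Apply (a) and Proposition 5.1 to $f(t)=\max\{t,0\}$. □

The first example below shows that Corollary 5.1(a) covers functions excluded by [1, Proposition 5.3]. The second shows that the uniformity in (20) cannot be dropped.

**Example 5.1.** We start from a familiar function without one-sided derivatives at $0$. Let $\varphi$ have compact support in $(-1,1)$, be $C^1$ away from $0$, and satisfy $\varphi(0)=0$ and $\varphi(t)=t\sin\log\log(1/|t|)$ for small $t\ne0$. Then $\varphi'(t)-\varphi(t)/t\to0$ as $t\to0$. So $\varphi'$, given the value $0$ at $0$, is a bounded slanting function in $\mathbb R$. Put
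$$f(t)=\sum_{n\ge1}16^{-n}\varphi(4^{n+1}t-4).$$
The summands have disjoint supports, $f(t)=O(t^2)$, and the termwise slanting function is $O(|t|)$. Hence $f$ is strongly s-semismooth at $0$, although it is not directionally differentiable at any of the points $4^{-n}$.

For the second-order cone, $f^{\mathcal H}$ is therefore strongly s-semismooth at every $x$ with spectral values $-1$ and $0$. By (3), it is B-differentiable on no neighborhood of such a point.

**Example 5.2.** Suppose $\mathcal H$ has no unit. Let $f$ be continuous, zero on $(-\infty,0]$, with slope $2^{-n}$ on $(2^{-n-1},2^{-n})$ for $n\ge1$, and with slope $1$ on $(1/2,\infty)$. Then $f$ is strongly s-semismooth at every point and differentiable at $0$. So $f^{\mathcal H}$ is s-semismooth everywhere.

By Lemma 2.2(b), there is an infinite sequence of mutually orthogonal primitive idempotents $p_n$. Put $x=\sum_{n\ge2}\lambda_np_n$ with $\lambda_n=2^{-n}+2^{-n^2}$. As $t\uparrow2^{-n}$,
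$$|f[t,\lambda_n]-D^+f(t)|\to2^{-n},\qquad|t-\lambda_n|\to2^{-n^2}.$$
Thus (20) fails for every $\rho>0$, and $f^{\mathcal H}$ has no positive order of s-semismoothness at $x$.
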